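# Must the blocks be known to mimic a block-linear oracle?

Claude

*Autonomous unpublished manuscript*

The Efromovich–Pinsker estimator mimics the block-linear oracle of one partition, which has to be chosen in advance. For Gaussian white noise of known intensity, I construct a single estimator that mimics the oracles of all partitions of the first $N$ coefficients into intervals. It is computed by a convex programme of polynomial size. Suppose that a remainder of $N^\gamma$ noise variances is tolerated, $0<\gamma<1$. Then the oracle's risk on a block of length $L$ is asymptotically multiplied by at most the root $\lambda>1$ of $L(\lambda-1-\ln\lambda)=2(1-\gamma)\ln N$. For equal blocks no estimator has an asymptotically smaller factor, even if it is given the blocks and $\gamma$. For $L\le\ln^8N$ the excess $\lambda-1$ is asymptotically optimal as well.

*Keywords:* aggregation; block thresholding; Efromovich–Pinsker estimator; exact constants; oracle inequality

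## 1. Blockwise adaptation for Fourier and wavelet series

Consider estimation of a signal in white noise by an orthogonal series, with quality measured by the mean integrated squared error (MISE). The Efromovich–Pinsker (EP) estimator divides the empirical coefficients into blocks, discards the blocks of small energy and shrinks the others. Its benchmark is the block-linear oracle, which knows the best shrinkage factor for each block.

Efromovich (2000, Theorem 1), building on Efromovich and Pinsker (1984), shows that the ratio of the two MISEs is bounded under a summability condition on block lengths and thresholds. The ratio is at most $1+o(1)$ when the thresholds decay suitably and the oracle's risk is not of parametric order. The basis plays no role in this result, so it covers wavelets too.

Two questions remain. What is the smallest possible ratio when the blocks are short, for instance logarithmic? And what is lost if the blocks are not given? The second question matters for spatially inhomogeneous signals. Their large wavelet coefficients come in clusters of unknown positions and lengths, and a partition that suits one signal may be poor for another.

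I answer both questions asymptotically, for Gaussian noise of known variance and blocks of consecutive indices. Theorem 1 is a non-asymptotic oracle inequality that one estimator satisfies for every such partition, with no condition on the lengths. Theorem 2 shows that the constants it yields cannot be improved for equal blocks, even by an estimator that is told the partition.

## 2. Oracle paradigm when the blocks are unknown

It is convenient to sort earlier work according to three tasks.

1. Mimicking the oracle of a given partition.
2. Showing that no estimator mimics that oracle better.
3. Achieving the same accuracy without being given the partition.

Much is known about the first task. Cavalier and Tsybakov (2001) and Efromovich (2004) give explicit oracle inequalities for prescribed blocks. For blocks of length $\ln n$, Cai (1999) derives the threshold $4.505\ldots$, the root of $\lambda-\ln\lambda=3$, from a chi-square tail bound. The thresholds below have the same origin. Zhang (2005) mimics a nonlinear oracle on prescribed, rapidly growing blocks, which is a different benchmark from mine.

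The second task is classical for blocks of length one. With $N$ coefficients the optimal factor is $2\ln N$ (Donoho and Johnstone 1994), and Abramovich *et al.* (2006) attain the sharp risk $2k\ln(N/k)$ over sparse vectors with an unknown number $k$ of non-zero entries. For longer blocks, Efromovich (2005) gives lower bounds for particular estimators, and Cai (2008) shows that rate adaptation requires pooling of order $\ln n$ coefficients.

For the third task, Cai and Zhou (2009) select one block length per resolution scale by unbiased risk estimation. Their remainder is of order $N^{3/4}\ln^{5/2}N$ noise variances on a scale of size $N$. Data-driven blocks of unequal lengths are used by Peyré *et al.* (2011) on dyadic partitions and by Ma *et al.* (2014) under monotonicity.

The strongest general tool I know is aggregation of linear estimators. Exponential weighting competes with each member of a family of diagonal filters at a price of $8\ln(1/\pi)$ noise variances, where $\pi$ is the member's prior weight (Dalalyan and Salmon 2012). For projections, 8 may be replaced by 4 (Leung and Barron 2006). See Dai *et al.* (2014), Bellec (2018) and Peng (2026) for further rate-optimal bounds. If all positions are treated alike, these results charge at least $8\ln N$, or $4\ln N$, for each block used. This gives the factor $1+o(1)$ when $L/\ln N\to\infty$, but not the optimal factor for shorter blocks; see Table 1.

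The observation behind this paper is that thresholding, done first, makes the search over partitions cheap. A block that passes the threshold nearly always contains some signal. Up to a weight depending on their length, the number of blocks that contain some signal is controlled by the oracle's risk, whatever $N$ is. A penalty of order $\ln L+\ln\ln N$ per block is therefore enough.

## 3. Efromovich–Pinsker estimator with data-driven blocks

Let $\{\varphi_j\}$ be an orthonormal basis of $L_2[0,1]$ and $f=\sum_j\theta_j\varphi_j$. We observe $Y_j=\theta_j+\sigma n^{-1/2}\xi_j$, where the $\xi_j$ are independent standard normal and $\sigma$ is known. Put
$$X_j=n^{1/2}Y_j/\sigma=\mu_j+\xi_j,\qquad \mu_j=n^{1/2}\theta_j/\sigma .$$
Fix any cut-off $N$. For an estimate $\tilde f$ with coefficients $\tilde\theta_j$ write
$$\mathcal R(\tilde f)=n\sigma^{-2}\,\mathrm E\sum_{j\le N}(\tilde\theta_j-\theta_j)^2 .$$
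If $\tilde\theta_j=0$ for $j>N$, the MISE equals $\sigma^2n^{-1}\mathcal R(\tilde f)+\sum_{j>N}\theta_j^2$.

A *block* $T$ is a set of consecutive integers in $\{1,\dots,N\}$. Its length is $L_T$, its last element is $b_T$, and $v_T$ is the restriction of a vector $v$ to $T$. Let $s_T=\|\mu_T\|^2/L_T$. The block-linear oracle of a partition $\mathcal T$ multiplies $Y_j$, $j\in T\in\mathcal T$, by $s_T/(1+s_T)$. Its normalized risk is
$$R(\mathcal T)=\sum_{T\in\mathcal T}r_T,\qquad r_T=\frac{L_Ts_T}{1+s_T}.$$

For $L,x>0$ let $\lambda(L,x)$ be the root $\lambda>1$ of
$$L(\lambda-1-\ln\lambda)=2x. \tag{1}$$
It depends only on $x/L$. It behaves like $2x/L$ as $x/L\to\infty$, and $\lambda-1\sim2(x/L)^{1/2}$ as $x/L\to0$. Below, $C$ and $c$ denote positive absolute constants and $\ln_+y=\max(\ln y,0)$.

The estimator has two stages. For every block put
$$D_T=L_T(3+\ln b_T),\qquad \kappa_T=\ln D_T>1 .$$
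For each *level* $h\in\{1,2,4,\dots,2^{\lceil\log_2N\rceil}\}$ put
$$x_T(h)=\ln_+(b_T/h)+8\kappa_T,\qquad \Lambda_T(h)=L_T\lambda(L_T,x_T(h)).$$
Call $T$ *$h$-significant* if $\|X_T\|^2>\Lambda_T(h)$. This is the EP thresholding rule with threshold $\lambda-1$. Its dependence on position resembles that in Delyon and Juditsky (1996).

A *candidate* $\nu$ consists of a level $h$, a possibly empty family of disjoint $h$-significant blocks, and a weight from $\{1/L_T,2/L_T,\dots,1\}$ for each block $T$ of the family. Its filter $w^\nu\in[0,1]^N$ equals these weights on the blocks and zero elsewhere. Its penalty is
$$\operatorname{pen}(\nu)=h+160\sum_{T\in\nu}\kappa_T .$$

The second stage mixes the candidates by $Q$-aggregation (Dai *et al.* 2012, 2014; Bellec 2018). Let
$$U(w)=\sum_{j\le N}\{(1-w_j)^2X_j^2+2w_j\},$$
which is the unbiased risk estimate of a fixed filter, up to a constant. Let $\hat p$ minimize, over probability vectors $p$ on the set of candidates,
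$$Q(p)=\tfrac12U\Big(\sum_\nu p_\nu w^\nu\Big)+\sum_\nu p_\nu\{\tfrac12U(w^\nu)+\operatorname{pen}(\nu)\}.$$
The estimator is
$$\hat f=\sum_{j\le N}\hat w_jY_j\varphi_j,\qquad \hat w=\sum_\nu\hat p_\nu w^\nu. \tag{2}$$
Almost surely $U$ is strictly convex, so all minimizers give the same $\hat w$.

The candidates need not be listed. For each $h$, take a graph with nodes $0,\dots,N$. It has an arc from $j-1$ to $j$ for omitting the index $j$, and an arc from $b_T-L_T$ to $b_T$ for each $h$-significant $T$ and each of its weights. Join these graphs at a common source and sink. Candidates are then paths, and $w^\nu$, $U(w^\nu)$ and $\operatorname{pen}(\nu)$ are additive along paths. Mixtures of paths are exactly the unit flows, so (2) is found by a convex quadratic programme in $O(N^3\ln N)$ variables.

To state the result, for $H\ge1$ define
$$x_T^*=\big(\{\ln_+(b_T/H)\}^{1/2}+10\kappa_T^{1/2}\big)^2,\qquad \lambda_T=\lambda(L_T,x_T^*).$$
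Call $T$ *strong* if $1+s_T>\lambda_T$, and *weak* otherwise. The estimator depends neither on $H$ nor on a partition.

**Theorem 1.** *For all $n$ and $N$, every square-integrable $f$, every partition $\mathcal T$ of $\{1,\dots,N\}$ into blocks and every $H\ge1$,*
$$\mathcal R(\hat f)\le\sum_{T\in\mathcal T\ \mathrm{weak}}\|\mu_T\|^2+\sum_{T\in\mathcal T\ \mathrm{strong}}(r_T+200\kappa_T)+\rho, \tag{3}$$
*where $\rho=C\{H+R(\mathcal T)/\ln^4(R(\mathcal T)+2)\}$. Consequently,*
$$\mathcal R(\hat f)\le\sum_{T\in\mathcal T}\lambda_Tr_T+\rho \tag{4}$$
*and*
$$\mathcal R(\hat f)\le R(\mathcal T)+\sum_{T\in\mathcal T:\ \mu_T\ne0}\frac{L_T(\lambda_T-1)^2}{\lambda_T}+\rho. \tag{5}$$

By Lemma 1 below, the price of a block in (5) lies between $2x_T^*$ and $4x_T^*$. Inequality (3) says more. A strong block costs only $O(\ln L_T+\ln\ln N)$, although its position and length are unknown.

The proof uses four lemmas.

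**Lemma 1.** *Let $\lambda=\lambda(L,x)$.*

(a) *$2x\le L(\lambda-1)^2/\lambda\le4x$ and $L\lambda\le2L+4x$.*

(b) *$\lambda$ increases in $x$, and $\lambda(L,ax)-1\le a\{\lambda(L,x)-1\}$ for $a\ge1$.*

(c) *$(L\lambda)^{1/2}-x^{1/2}$ is non-decreasing in $x$.*

**Proof.** We have $\lambda-1-\ln\lambda=\int_0^{\lambda-1}u(1+u)^{-1}\mathrm du\ge(\lambda-1)^2/(2\lambda)$. This and $1-1/\lambda\le\ln\lambda\le\lambda/2$ give (a). As a function of $x$, $\lambda-1$ is the inverse of an increasing convex function vanishing at zero, which gives (b). Finally, by (a),
$$\frac{\mathrm d}{\mathrm dx}(L\lambda)^{1/2}=\Big\{\frac{\lambda}{L(\lambda-1)^2}\Big\}^{1/2}\ge\frac1{2x^{1/2}}.\qquad\square$$

Since $D_T\ge3L_T\ge3$ and $x_T(h)\le D_T+8\ln D_T\le4D_T$, part (a) yields
$$1\le\Lambda_T(h)\le17D_T\le D_T^4. \tag{6}$$
A block is determined by its length and last element, so
$$\sum_T\frac1{b_TD_T^2}\le\sum_{L\ge1}\frac1{L^2}\sum_{b\ge1}\frac1{b(3+\ln b)^2}\le\frac{\pi^2}6\Big(\frac19+\frac13\Big)<1. \tag{7}$$

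For $d\in\mathbb R^N$ put
$$Z(d)=\sum_jd_j(\xi_jX_j-1),\qquad |d|_X^2=\sum_jd_j^2X_j^2 .$$
The next lemma is a diagonal variant of an exponential inequality in Bellec (2018).

**Lemma 2.** *For any non-random $d\in[-1,1]^N$, $\ \mathrm E\exp[\{2Z(d)-\tfrac14|d|_X^2\}/20]\le1$.*

**Proof.** By independence it is enough to treat one coordinate. Put $u=d_j/10$, $a=5u^2/4$ and $G=1-2u+2a$. Gaussian integration gives
$$\mathrm E\exp\{u(\xi_jX_j-1)-aX_j^2\}=G^{-1/2}\exp\Big\{-u+\frac{(u^2-2a)\mu_j^2}{2G}\Big\}.$$
Here $u^2\le2a$. Also $|u|\le0.1$, so $\mathrm e^{-2u}\le1-2u+2\mathrm e^{0.2}u^2\le G$. $\square$

Call a block *vacant* if $\|\mu_T\|^2\le D_T^{-4}$, and *occupied* otherwise. This classification is not random. Let $W_h$ be the maximum of $3\sum_T\|X_T\|^2$ over all families of disjoint, vacant, $h$-significant blocks.

**Lemma 3.** *$\sum_h\mathrm E(W_h-h)_+\le C$.*

**Proof.** Fix $h$ and a vacant $T$. Write $L,D,x,\Lambda$ for $L_T,D_T,x_T(h),\Lambda_T(h)$, and put $\lambda=\Lambda/L$ and $u=1-1/\lambda$. By (1), $u\Lambda=L(\lambda-1)\ge2x>8$. Hence $y^k\le\Lambda^k\mathrm e^{u(y-\Lambda)/2}$ for $y>\Lambda$ and $1\le k\le4$. Moreover,
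$$\mathrm E\,\mathrm e^{u\|X_T\|^2/2}=\lambda^{L/2}\mathrm e^{(\lambda-1)\|\mu_T\|^2/2}\le\lambda^{L/2}\mathrm e^{1/2},$$
because $\lambda\le D^4$ by (6). It follows that
$$\mathrm E\{\|X_T\|^{2k}I(\|X_T\|^2>\Lambda)\}\le\mathrm e^{1/2}\Lambda^k\mathrm e^{-x}\le\mathrm e^{1/2}17^kD^{k-8}h/b_T .$$
Put $V_T=3\|X_T\|^2I(\|X_T\|^2>\Lambda_T(h))$. Summing over vacant blocks and using (7) and $D\ge3$, we obtain
$$\sum_T\mathrm EV_T\le0.35h,\qquad \sum_T\mathrm EV_T^4\le Ch .$$

The terms exceeding $h^{1/2}$ contribute to $W_h$, in expectation, at most
$$\sum_T\mathrm E\{V_TI(V_T>h^{1/2})\}\le h^{-3/2}\sum_T\mathrm EV_T^4\le Ch^{-1/2}.$$
Let $V_T'=V_TI(V_T\le h^{1/2})$ and $\eta=h^{-1/2}$. Let $W'$ be the maximum of $\sum_{T\in\mathcal F}V'_T$ over families $\mathcal F$ of disjoint vacant blocks. Expanding the product for the maximizing family gives
$$\mathrm e^{\eta W'}\le\sum_{\mathcal F}\prod_{T\in\mathcal F}(\mathrm e^{\eta V_T'}-1).$$
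Disjoint blocks carry independent observations, and $\mathrm e^y-1\le2y$ on $[0,1]$. Therefore
$$\mathrm E\,\mathrm e^{\eta W'}\le\prod_T(1+2\eta\,\mathrm EV_T)\le\mathrm e^{0.7\eta h}.$$
Since $y_+\le\mathrm e^{\eta y}/\eta$, we conclude that
$$\mathrm E(W_h-h)_+\le Ch^{-1/2}+h^{1/2}\exp(-0.3h^{1/2}).$$
This is summable over the powers of two. $\square$

**Lemma 4.** *If $T$ is strong and $h\ge H$, then $\|\mu_T\|^2P\{\|X_T\|^2\le\Lambda_T(h)\}\le1$.*

**Proof.** Write $\Lambda=\Lambda_T(h)$ and $M=\mathrm E\|X_T\|^2=L_T(1+s_T)$, so that $M>L_T\lambda_T$. By Lemma 1(c),
$$M^{1/2}-\Lambda^{1/2}\ge(x_T^*)^{1/2}-x_T(h)^{1/2}\ge(10-\sqrt8)\kappa_T^{1/2}.$$
Thus $M^{1/2}=\Lambda^{1/2}+1+z$ with $z\ge6\kappa_T^{1/2}$.

A 1-Lipschitz function of a standard normal vector has variance at most one. It falls below its mean by $z$ or more with probability at most $\mathrm e^{-z^2/2}$ (Boucheron *et al.* 2013, Theorems 3.20 and 5.6). Applied to $\|X_T\|$, these facts give $\mathrm E\|X_T\|\ge M^{1/2}-1$ and then $P(\|X_T\|^2\le\Lambda)\le\mathrm e^{-z^2/2}$. By (6),
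$$\|\mu_T\|^2\le M\le\Lambda(2+z)^2\le\mathrm e^{z^2/9}(2+z)^2 .$$
The product of the last two bounds is less than one for $z\ge6$. $\square$

**Proof of Theorem 1.** The numbers $\lambda_T$ are the same for all $H\ge N$, so assume $H\le N$. Choose a level $h^*\in[H,2H]$. Let $\ell(w)=\sum_{j\le N}(w_jX_j-\mu_j)^2$, so that $\mathcal R(\hat f)=\mathrm E\ell(\hat w)$.

*Step 1: a reference candidate.* Let $\mathcal S$ be the set of strong blocks of $\mathcal T$. For $T\in\mathcal S$, let $\omega_T$ be $s_T/(1+s_T)$ rounded up to a multiple of $1/L_T$. The rounding error is at most $1/L_T$ and also at most $1/(1+s_T)$. Hence
$$\mathrm E\|\omega_TX_T-\mu_T\|^2=r_T+L_T(1+s_T)\Big(\omega_T-\frac{s_T}{1+s_T}\Big)^2\le r_T+1 .$$
For $\mathcal A\subset\mathcal S$, let $w^{\mathcal A}$ equal $\omega_T$ on each $T\in\mathcal A$ and zero elsewhere. Let $\mathcal A^*$ be the random set of $h^*$-significant members of $\mathcal S$. Then $w^*=w^{\mathcal A^*}$ is the filter of a candidate $\nu^*$ of level $h^*$. By Lemma 4,
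$$\mathrm E\{\ell(w^*)+\operatorname{pen}(\nu^*)\}\le\sum_{T\in\mathcal T\setminus\mathcal S}\|\mu_T\|^2+\sum_{T\in\mathcal S}(r_T+2+160\kappa_T)+2H. \tag{8}$$

*Step 2: the aggregation inequality.* This step follows Bellec (2018, Proposition 3.2). It holds for each realization, so it does not matter that the set of candidates is random.

The derivative of $Q$ at $\hat p$ towards the unit mass at $\nu^*$ is non-negative. Into this inequality substitute the identities
$$\nabla U(\hat w)\cdot(w^*-\hat w)=U(w^*)-U(\hat w)-|w^*-\hat w|_X^2,$$
$$\sum_\nu\hat p_\nu U(w^\nu)=U(\hat w)+\sum_\nu\hat p_\nu|w^\nu-w^*|_X^2-|w^*-\hat w|_X^2 .$$
The result is
$$U(\hat w)\le U(w^*)+\operatorname{pen}(\nu^*)-\sum_\nu\hat p_\nu\{\tfrac12|w^\nu-w^*|_X^2+\operatorname{pen}(\nu)\}.$$
The quantity $\ell(w)-U(w)-2Z(w)$ does not depend on $w$, and $Z$ is linear. Therefore
$$\ell(\hat w)\le\ell(w^*)+\operatorname{pen}(\nu^*)+\max_\nu\{2Z(w^\nu-w^*)-\tfrac12|w^\nu-w^*|_X^2-\operatorname{pen}(\nu)\}. \tag{9}$$

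*Step 3: vacant blocks.* For a candidate of level $h$, write $w^\nu=w'+w''$, where $w'$ is the part on its occupied blocks and $w''$ the part on its vacant blocks. Then
$$\tfrac12|w^\nu-w^*|_X^2\ge\tfrac14|w'-w^*|_X^2-\tfrac12|w''|_X^2 .$$
On a vacant block $\|\mu_T\|\le1$, so
$$\xi_T\cdot X_T-L_T\le\|X_T\|^2+\|X_T\|-1\le\tfrac54\|X_T\|^2 .$$
Hence $2Z(w'')+\frac12|w''|_X^2\le W_h$. The maximum in (9) is therefore at most $\Xi+\sum_h(W_h-h)_+$, where
$$\Xi=\max_{\mathcal A,\mathcal F,w'}\Big\{2Z(w'-w^{\mathcal A})-\tfrac14|w'-w^{\mathcal A}|_X^2-160\sum_{T\in\mathcal F}\kappa_T\Big\}.$$
Here $\mathcal A$ runs over the subsets of $\mathcal S$, and $\mathcal F$ over all families of disjoint occupied blocks, significant or not. The filter $w'$ runs over the permitted weightings of $\mathcal F$. This index set is not random.

*Step 4: occupied blocks.* A block $T$ has $L_T$ permitted weights, so Lemma 2 gives
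$$\mathrm E\,\mathrm e^{\Xi/20}\le2^{|\mathcal S|}\prod_{T\ \mathrm{occupied}}(1+L_TD_T^{-8}).$$
By Jensen's inequality,
$$\mathrm E\,\Xi\le14|\mathcal S|+20\sum_{T\ \mathrm{occupied}}L_TD_T^{-8}. \tag{10}$$
Put $m_j=\min(\mu_j^2,1)$. An occupied block satisfies $D_T^{-4}\le\sum_{j\in T}m_j$. At most $L$ blocks of length $L$ contain a given $j$, and each has $b_T\ge j$. Thus
$$\sum_{T\ \mathrm{occupied}}L_TD_T^{-8}\le\sum_{j\le N}m_j\sum_{T\ni j}L_TD_T^{-4}\le\frac{\pi^2}6\sum_{j\le N}\frac{m_j}{(3+\ln j)^4}.$$
With $R=R(\mathcal T)$ we have
$$\sum_{j\le N}m_j\le\sum_{T\in\mathcal T}L_T\min(s_T,1)\le2R .$$
Treating $j\le R^{1/2}$ and $j>R^{1/2}$ separately, we find that the last sum in (10) is at most $CR/\ln^4(R+2)$.

Now (3) follows from (8)–(10), Lemma 3 and $16+160\kappa_T\le200\kappa_T$.

*Step 5: inequalities* (4) *and* (5). A weak block satisfies $\|\mu_T\|^2=(1+s_T)r_T\le\lambda_Tr_T$ and
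$$\|\mu_T\|^2-r_T=\frac{L_Ts_T^2}{1+s_T}\le\frac{L_T(\lambda_T-1)^2}{\lambda_T}.$$
For a strong block, Lemma 1(a) gives
$$200\kappa_T\le2x_T^*\le L_T(\lambda_T-1)^2/\lambda_T\le(\lambda_T-1)r_T.\qquad\square$$

## 4. Lower bound for estimators that know the blocks

Let $N=KL$, and let $\mathcal T_L$ be the partition into $K$ blocks of length $L$. Denote by $k(f)$ the number of these blocks with $\mu_T\ne0$.

**Theorem 2.** *Let $x=\ln(N/H)$ and $\lambda=\lambda(L,x)$, where $N$, $L$ and $H>0$ vary so that $x/\ln(2L)\to\infty$. Suppose that some estimator $\tilde f$, which may depend on $L$ and $H$, satisfies*
$$\mathcal R(\tilde f)\le A\,R(\mathcal T_L)+B\,k(f)+H\quad\text{for all }f, \tag{11}$$
*with $A\ge1$ and $B\ge0$. Then*
$$\frac{A-1}{\lambda-1}+\frac{B}{L(\lambda-1)^2/\lambda}\ge1-o(1). \tag{12}$$

The two denominators are the quantities that appear in (4) and (5). The proof uses a block version of the familiar sparse prior; compare Donoho and Johnstone (1994).

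**Proof.** Put
$$x_1=x-2\ln(Lx),\quad \lambda_1=\lambda(L,x_1),\quad \Lambda=L\lambda_1,\quad s=(1-x^{-1/4})(\lambda_1-1),\quad v=\frac{Ls^2}{1+s}.$$
Since $x_1\sim x$, Lemma 1 gives $s\sim\lambda-1$ and $v\sim L(\lambda-1)^2/\lambda\to\infty$.

Set $\theta_j=0$ for $j>N$ and draw the blocks independently. With probability $q=H/K=L\mathrm e^{-x}=o(1)$, the vector $\mu_T$ is uniform on the sphere of radius $(Ls)^{1/2}$. Otherwise it is zero.

Consider one block and drop the index $T$. Let $P_1$ and $P_0$ be the laws of $X$ in the two cases, and let $\pi(X)$ be the posterior probability of the first. I show that $\mathrm E_1\pi(X)\to0$.

Under $P_1$, $\|X\|^2$ has mean $L(1+s)$ and variance $2L+4Ls\le4L\lambda_1$. Chebyshev's inequality and Lemma 1(a) give
$$P_1(\|X\|^2>\Lambda)\le\frac{4x^{1/2}\lambda_1}{L(\lambda_1-1)^2}\le\frac{2x^{1/2}}{x_1}\to0 .$$
The likelihood ratio $\mathrm dP_1/\mathrm dP_0$ is an increasing function of $\|X\|$. On $\{\|X\|^2\le\Lambda\}$ it is therefore at most $1/P_0(\|X\|^2>\Lambda)$. By Stirling's formula, the $\chi^2_L$ density at $\Lambda$ is
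$$\frac{(\Lambda/2)^{L/2}\mathrm e^{-\Lambda/2}}{\Lambda\,\Gamma(L/2)}\ge\frac{c\,\mathrm e^{-x_1}}{\Lambda}.$$
On $[\Lambda,\Lambda+1]$ the density is at least $(2\mathrm e)^{-1/2}$ times this value. Since $\Lambda\le6Lx$, on $\{\|X\|^2\le\Lambda\}$ we obtain
$$\pi(X)\le Cq\Lambda\mathrm e^{x_1}\le C/x .$$
Thus $\mathrm E_1\pi(X)\to0$.

Next let $m(X)$ be the posterior mean of $\mu$ under the uniform prior on the sphere. It is parallel to $X$, and
$$\|m(X)\|=(Ls)^{1/2}\,\frac{\mathrm E(\zeta\mathrm e^{z\zeta})}{\mathrm E\,\mathrm e^{z\zeta}},\qquad z=(Ls)^{1/2}\|X\|,$$
where the expectations are over $\zeta$, a coordinate of a uniform unit vector in $\mathbb R^L$. Odd moments of $\zeta$ vanish, and $\mathrm E\zeta^{2i+2}=(2i+1)(L+2i)^{-1}\mathrm E\zeta^{2i}$. Comparing power series shows that the ratio above is at most $z/L$. Consequently
$$\|m(X)\|^2\le\min(Ls,\ s^2\|X\|^2).$$
For $s\ge1$ use the first bound. For $s<1$ use the second, with the Cauchy–Schwarz inequality and $\mathrm E_1\|X\|^4\le10L^2$. In both cases
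$$\mathrm E_1\{\pi(X)\|m(X)\|^2\}=o(v).$$

The Bayes estimate for the block is $\pi(X)m(X)$, and its Bayes risk is $q[Ls-\mathrm E_1\{\pi(X)\|m(X)\|^2\}]$. The total Bayes risk is thus $H\{Ls-o(v)\}$. The prior means of $R(\mathcal T_L)$ and $k(f)$ are $HLs/(1+s)$ and $H$. Averaging (11) and dividing by $H$ gives
$$(1-o(1))v\le(A-1)v/s+B+1,$$
which implies (12). $\square$

The restriction $A\ge1$ is asymptotically harmless when $B=0$. Independent standard normal $\mu_j$ have Bayes risk $N/2$, while $\mathrm ER(\mathcal T_L)\le N/2$ by concavity. Hence any $A\ge0$ in (11) satisfies
$$A\ge1-2H/N, \tag{13}$$
whatever the value of $L$.

## 5. Exact constants for Fourier and wavelet oracles

The two theorems match as follows.

**Corollary 1.** *Fix $0<\gamma<1$ and put $x=(1-\gamma)\ln N$. There is a sequence $\varepsilon_N\to0$, depending only on $\gamma$, such that for all large $N$, all $f$ and all partitions $\mathcal T$ into blocks,*
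$$\mathcal R(\hat f)\le\sum_{T\in\mathcal T}\big[1+(1+\varepsilon_N)\{\lambda(\min(L_T,\ln^8N),x)-1\}\big]r_T+N^\gamma. \tag{14}$$
*For $L$ dividing $N$, let $A_N(L)$ be the infimum of those $A\ge0$ for which some estimator satisfies $\mathcal R(\tilde f)\le A\,R(\mathcal T_L)+N^\gamma$ for all $f$. Then*
$$A_N(L)\sim\lambda(L,x)\quad\text{uniformly in }L,$$
$$A_N(L)-1\sim\lambda(L,x)-1\quad\text{uniformly in }L\le\ln^8N,$$
*and the estimator* (2) *attains both asymptotics.*

**Proof.** Use (4) with $H=N^\gamma/\ln N$. For a block of length $L$,
$$\frac{x_T^*}{L}\le\frac1L\Big[(x+\ln\ln N)^{1/2}+10\ln^{1/2}\{L(3+\ln N)\}\Big]^2. \tag{15}$$
The right-hand side decreases in $L$, and it equals $(1+o(1))x/L$ uniformly in $L\le\ln^8N$. By Lemma 1(b), $\lambda_T$ is at most the bracket in (14).

Next, $\rho\le N^\gamma+O(\ln^{-4}N)R(\mathcal T)$. The second term can be absorbed into $\varepsilon_N$, because $\lambda(\ln^8N,x)-1\ge(2x)^{1/2}\ln^{-4}N$. This proves (14).

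The lower bounds follow from Theorem 2 with $B=0$ when $L\le\ln^8N$. For larger $L$ we have $\lambda(L,x)\to1$, and (13) applies. $\square$

Since one estimator serves all $H$, its constant adjusts to the size of the oracle's risk.

**Corollary 2.** *Let $f$, $\mathcal T$ and $N$ vary so that $R=R(\mathcal T)\to\infty$ and $\ln(N/R)/\ln\ln N\to\infty$. Then*
$$\mathcal R(\hat f)\le(1+o(1))\sum_{T\in\mathcal T}\lambda(L_T,\ln(N/R))\,r_T .$$

**Proof.** Take $x=\ln(N/R)$ and $H=\max(1,R/\ln N)$. Then $\rho=o(R)$ and (15) holds. Its right-hand side is $(1+o(1))x/L$ for $L\le x^2$ and $o(1)$ for $L>x^2$. Apply (4) and Lemma 1(b). $\square$

For blocks of length one this is the familiar factor $2\ln(N/R)$. The next corollary has a bounded remainder and involves no cut-off, so it is the direct counterpart of Theorem 1 of Efromovich (2000).

**Corollary 3.** *For any $\beta,\varepsilon>0$ and $b_0\ge1$ there is a constant $C'=C'(\beta,\varepsilon,b_0)$ with the following property. If $L_T\ge\beta\ln b_T$ for all $T\in\mathcal T$ with $b_T\ge b_0$, then for all $f$*
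$$\mathcal R(\hat f)\le\{\lambda(\beta,1)+\varepsilon\}R(\mathcal T)+C' .$$
*In particular, $\mathcal R(\hat f)\le(1+o(1))R(\mathcal T)$ if $R(\mathcal T)\to\infty$ and $L_T/\ln b_T\to\infty$ as $b_T\to\infty$, uniformly in $n$.*

**Proof.** Take $H=1$ in (4). Under the assumption, $\kappa_T/L_T\to0$ uniformly as $b_T\to\infty$. Hence $\lambda_T\le\lambda(\beta,1)+\varepsilon/2$ once $b_T$ exceeds some $b_1(\beta,\varepsilon,b_0)$. The earlier blocks contribute a bounded amount because $r_T\le L_T$. Finally, $\rho$ is at most $\varepsilon R(\mathcal T)/2$ plus a constant. The last assertion holds because $\lambda(\beta,1)\to1$ as $\beta\to\infty$. $\square$

Consider the usual Fourier blocks, which are consecutive and have non-decreasing lengths $L_1,L_2,\dots$. With bounded thresholds, the summability condition of Efromovich (2000) implies that $k\mathrm e^{-aL_k}$ is bounded for some $a>0$. The $k$th block ends no later than $kL_k$, so Corollary 3 applies. It gives an explicit constant, and it does so for all such partitions with the same estimator.

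For wavelets, list the coefficients scale by scale and take $N$ of order $n$. The oracle of Hall *et al.* (1998) keeps or kills each block according to the true coefficients. Its MISE is therefore at least that of the block-linear oracle on the same blocks. By Corollary 3, for large $n$,
$$\mathrm{MISE}(\hat f)\le4.51\,\mathrm{MISE}(\text{oracle})+C\sigma^2/n$$
for either oracle and every partition into blocks of length at least $\lfloor\ln n\rfloor$. The partition may be chosen with knowledge of $f$. By Theorem 2, Cai's number $\lambda(1,1)=4.505\ldots$ cannot be lowered against the block-linear oracle, even for one known partition.

Table 1 compares the optimal constant with those implied by the aggregation bounds of Section 2. The first row is the maximum over $s_T$ of $\min(\|\mu_T\|^2,r_T+8\ln N)/r_T$. The second is the maximum of $\min(\|\mu_T\|^2,L+4\ln N)/r_T$.

**Table 1.** Limiting factors in front of the oracle's risk for blocks of length $L\sim\beta\ln N$.

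| $\beta$ | 0.5 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| Aggregation of linear filters | 17.94 | 9.90 | 5.83 | 3.73 | 2.38 |
| Aggregation of projections | 10.00 | 6.00 | 4.00 | 3.00 | 2.40 |
| Estimator (2) and lower bound, $\lambda(\beta,1)$ | 6.94 | 4.51 | 3.15 | 2.36 | 1.77 |

## 6. Conclusion

In Gaussian white noise of known intensity, one estimator mimics the block-linear oracles of all partitions into intervals. With a remainder $N^\gamma$, its leading constant for each block length is asymptotically the best available to a statistician who knows that the blocks all have that length. Equation (1) gives this constant, from $2(1-\gamma)\ln N$ for single coefficients to $1+o(1)$ for long blocks.

Two limitations should be stated. For blocks longer than $\ln^8N$, I have proved that the leading constant 1 is attained, but not that the second-order term is optimal. Also, the numerical constants in the thresholds and penalty were chosen to keep the proof short, and I make no claim about performance for small samples.
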